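# A Short Proof of the Null Limit of a Lack-of-Fit Test in Sufficient Dimension Reduction, under Amended Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhong and Zhu (2020) proposed a test of whether a few linear combinations of the covariates determine the conditional mean of a response. Their main theorem states that, under the null hypothesis, the scaled statistic converges to the squared norm of a Gaussian process. We give a short proof of this limit that includes the analysis of the profile least squares estimator. The proof uses Bernstein's inequality, one elementary maximal inequality and the central limit theorem in a Hilbert space.

The theorem cannot be proved exactly as printed: for one index and bandwidth $n^{-\kappa}$ with $1/3<\kappa<2/5$, we show that the statistic need not be tight. We assume bounded covariates and conditional variances, convex index support, identification, density and smoothness conditions that are uniform in the index, and a boundary condition for higher-order kernels. The limit then holds over the whole original range of $\kappa$ for two or more indices, and for $\kappa<1/3$ within that range for one index.

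*Key words and phrases:* Central mean subspace, Lack-of-fit test, Nemirovski's inequality, Profile least squares, Sufficient dimension reduction.

## 1. Introduction

Let $x\in\mathbb R^p$ collect the covariates and $y\in\mathbb R^q$ the responses. Dimension reduction for the conditional mean (Cook and Li, 2002) rests on the hypothesis
$$H_0:\quad E(y\mid x)=m(\beta^{\mathrm T}x)\ \text{ for some function } m \text{ and some } p\times d \text{ matrix } \beta. \tag{1.1}$$
Zhang, Zhong and Zhu (2020) tested (1.1) by applying the martingale difference divergence of Shao and Zhang (2014) to kernel residuals. Their Theorem 2 gives the null limit on which the test is based. Any proof must account for the estimation of both $m$ and $\beta$ from the same sample, and for a weight function that is not integrable.

Several authors have studied parts of this problem. Ichimura (1993), Härdle, Hall and Ichimura (1993) and Zhu and Zhong (2015) studied least squares estimation of the index. Xia et al. (2004) checked single-index models with a marked empirical process. Stute and Zhu (2005) expanded weighted sums of residuals, assuming a root-$n$ consistent index and a twice differentiable kernel. They treated trigonometric weights by finite-dimensional convergence and tightness on compact sets. Escanciano, Jacho-Chávez and Lewbel (2014) obtained uniform expansions of such sums by empirical process methods. These two papers are the closest to our Theorem 1. More recently, Li, Lu and Song (2026) and Escanciano (2026) analyzed specification statistics as Hilbert space norms, with parametric and cross-fitted residuals, respectively.

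In this paper we condition on the covariates. The residuals then become linear in the errors and the least squares criterion becomes quadratic, as in the analysis of cross-validation by Li (1987); Xu et al. (2026) use related conditioning for an index model. Nemirovski's inequality makes the variance bounds for these forms uniform in the index, at a logarithmic cost. The ingredients are known, and the simplification lies in combining them. The proof needs no tightness argument, truncation of the weight, chaining, higher-order $U$-statistic decomposition or derivative of the kernel. It also borrows no limit theorem for the index estimator.

We do not prove the theorem under its printed conditions (C1)–(C5), because it is false under them. Section 3 lists every amendment, and Section 4 gives examples that explain three of them. We have not seen the supplement of Zhang et al. (2020), which contains their proof and covariance formula, so we derive the covariance afresh. Their results on the bootstrap, alternatives and multiple splitting are not treated.

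Section 2 defines the statistic, and Section 3 states the results. Section 4 presents the examples, and Section 5 weakens the density condition when the index is found by a local search. The conditions are collected in the Appendix, which is followed by all proofs.

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert space norms, and $\mathrm i$ for the imaginary unit. Complex Hilbert spaces are regarded as real ones. For arrays with $n$ rows, $\langle a,b\rangle=\sum_i a_i^{\mathrm T}b_i$. The constants $c,C>0$ may change from line to line.

## 2. The Testing Procedure

### 2.1 The Lack-of-Fit Statistic

Screening uses an independent half of the data. We therefore regard the selected covariates as fixed, call them $x$, and let $(x_i,y_i)$, $i=1,\dots,n$, be the i.i.d. testing half. The dimensions $p,q,d$ are fixed.

The upper $d\times d$ block of $\beta$ is normalized to be the identity. Put $u=\beta^{\mathrm T}x$ and $\varepsilon=y-m(u)$. Let $z$ contain the last $p-d$ coordinates of $x$, and let $Z=I_d\otimes z^{\mathrm T}$. Every candidate index then has the form
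$$u_\theta=u+Z\theta,$$
where $\theta$ is the vectorized deviation of the lower block from its true value. We let $\theta$ range over a compact set $\Theta$ with $0$ in its interior.

With $K_h=h^{-d}K(\cdot/h)$, put $K_{ij}(\theta)=K_h(u_{\theta,j}-u_{\theta,i})$ for $j\ne i$ and $K_{ii}(\theta)=0$. The leave-one-out smoother, the residuals and the criterion are
$$(S_\theta)_{ij}=\frac{K_{ij}(\theta)}{\sum_lK_{il}(\theta)},\qquad r_\theta=(I-S_\theta)\mathbf y,\qquad Q(\theta)=\|r_\theta\|^2,$$
where $\mathbf y=(y_i)_{i\le n}$. The profile least squares estimator $\hat\theta$ minimizes $Q$ over $\Theta$. The test statistic is $T_n(\hat\theta)$, where
$$T_n(\theta)=-n^{-2}\sum_{i,j}r_{\theta,i}^{\mathrm T}r_{\theta,j}\|x_i-x_j\|.$$

### 2.2 A Hilbert Space Representation

Let $\omega(s)=(c_0\|s\|^{1+p})^{-1}$ with $c_0=\pi^{(1+p)/2}/\Gamma\{(1+p)/2\}$. Lemma 1 of Székely, Rizzo and Bakirov (2007) states that $\int\{1-\cos(s^{\mathrm T}x)\}\omega(s)\,ds=\|x\|$. Hence $\phi(x)(s)=e^{\mathrm is^{\mathrm T}x}-1$ defines a continuous map into $L^2(\omega)$ with
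$$\langle\phi(x),\phi(x')\rangle_\omega=\|x\|+\|x'\|-\|x-x'\|.$$
This embedding is classical; see Lyons (2013). For a function $g$ with values in a separable Hilbert space $\mathcal H$, define
$$R_\theta(g)=n^{-1/2}\sum_i r_{\theta,i}\,g(x_i)\in\mathcal H^q .$$
Expanding the square gives the exact identity
$$nT_n(\theta)=\|R_\theta(\phi)\|_\omega^2-2R_\theta(1)^{\mathrm T}R_\theta(\|\cdot\|). \tag{2.1}$$
Thus only three fixed weights $g$ have to be studied.

## 3. Theoretical Properties

Let $m'$ be the Jacobian of $m$, and put
$$D=m'(u)\{Z-E(Z\mid u)\},\qquad J=E(D^{\mathrm T}D).$$
Theorem 1 applies to any consistent estimator, over the whole bandwidth range.

**Theorem 1.** *Assume $H_0$ and (A1)–(A5). Let $\tilde\theta\in\Theta$ satisfy $\tilde\theta=o_P(1)$. For every bounded measurable $\mathcal H$-valued function $g$,*
$$R_{\tilde\theta}(g)=n^{-1/2}\sum_i\varepsilon_i\{g(x_i)-E(g\mid u_i)\}-E(gD)\sqrt n\,\tilde\theta+o_P(1+\sqrt n\|\tilde\theta\|). \tag{3.1}$$
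*Suppose also that $\sqrt n\,\tilde\theta=n^{-1/2}\sum_i\ell(x_i,y_i)+o_P(1)$, where $E\ell=0$ and $E\|\ell\|^2<\infty$. Then $nT_n(\tilde\theta)\xrightarrow{D}\|\zeta\|_\omega^2$. Here $\zeta$ is the centered Gaussian element of $L^2(\omega)^q$ with the same covariance operator as*
$$\psi(s)=\varepsilon\{e^{\mathrm is^{\mathrm T}x}-E(e^{\mathrm is^{\mathrm T}x}\mid u)\}-E(e^{\mathrm is^{\mathrm T}x}D)\,\ell(x,y). \tag{3.2}$$

The next result is the amended form of Theorem 2 of Zhang et al. (2020).

**Theorem 2.** *Assume $H_0$ and (A1)–(A6). If $d=1$, assume also that $\kappa<1/3$. Then $J$ is nonsingular,*
$$\sqrt n\,\hat\theta=J^{-1}n^{-1/2}\sum_iD_i^{\mathrm T}\varepsilon_i+o_P(1),$$
*and*
$$nT_n(\hat\theta)\xrightarrow{D}\int_{\mathbb R^p}\|\zeta(s)\|^2\omega(s)\,ds,$$
*where $\zeta$ is as in Theorem 1 with $\ell=J^{-1}D^{\mathrm T}\varepsilon$.*

REMARK 1: Our conditions differ from (C1)–(C5) as follows.

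1. Condition (C1) calls the kernel a density, which forces order $t=2$ and, through (C4), $d=1$. We allow signed kernels in order to cover every $d$. This brings in a boundary condition (Example 2), which is void for density kernels.
2. We read $h=O(n^{-\kappa})$ as $h\asymp n^{-\kappa}$. Theorem 2 adds $\kappa<1/3$ when $d=1$, and this threshold cannot be raised (Example 1).
3. The printed conditions contain no moment of $\varepsilon$ and no identification of $\beta$. We add (A5), (A6) and a compact search set.
4. Since $Q$ involves every candidate index, we impose the density and smoothness conditions uniformly in $\theta$. We also take $x$ bounded and the support of $u$ convex. Conditions at the true index alone do not even ensure that $Q$ is defined near it (Example 3).

We do not claim that these amendments are the weakest possible.

REMARK 2: Suppose (C2) is read for every $\theta\in\Theta$, with convex supports. Each support then has finite positive volume and is bounded, so $x$ is automatically bounded. For $d=1$ and a density kernel, all of (A2) follows, because at least half of the kernel's mass falls in the support for small $h$. This uniform reading is nevertheless restrictive, and Section 5 avoids its lower bound.

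## 4. Examples

The claims below are verified in Section S5.

**Example 1.** Let $x=(u,z)^{\mathrm T}$ be the first two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Let $y=u+\varepsilon$, where $\varepsilon$ is an independent random sign, and let $\Theta=[-1,1]$. Take a smooth, symmetric, compactly supported density $K$ and $h=n^{-\kappa}$ with $1/3<\kappa<2/5$. Both (C1)–(C5) and (A1)–(A6) hold, but $nT_n(\hat\theta)$ is not tight. The cause is a quadratic form in the errors that dominates the score. Cattaneo, Crump and Jansson (2014) studied this phenomenon for average derivative estimators.

**Example 2.** Let $p=q=d=2$, so that no index is estimated. Let $x$ be uniform on $[0,1]^2$ and $y=x+\varepsilon$, with independent standard normal errors. Use the fourth-order kernel $\frac{15}{32}(1-v^2)(3-7v^2)1\{|v|\le1\}$ and $1/8<\kappa<1/4$. Boundary bias then makes $nT_n\to\infty$ in probability.

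**Example 3.** Let $u$ be uniform on $[0,1]$. Let $z$ be independent of $u$ and symmetric, with $P(|z|>a)=a^{-9/4}$ for $a\ge1$. Then (C2) holds at the true index and (C5) holds. Yet for $\kappa>1/4$, some denominator in $Q(n^{-1/2})$ is zero with probability tending to one.

## 5. An Extension: Local Search

Härdle, Hall and Ichimura (1993) minimized the criterion over a shrinking neighborhood of the true index. For such a search, the lower bound in (A2) is needed at the true index only.

**Theorem 3.** *In Theorem 2, require the lower bound in (A2) only at $\theta=0$, and replace (A6) by nonsingularity of $J$. Let $\hat\theta$ minimize $Q$ over a possibly random set $\Theta_n$ with $\sup_{\Theta_n}\|\theta\|=o_P(h)$. Suppose that, for each $M$, this set contains $\{\|\theta\|\le Mn^{-1/2}\}$ with probability tending to one. Then the conclusions of Theorem 2 hold.*

For instance, this allows a uniformly distributed scalar index with any bounded $z$ independent of it, provided the other conditions hold.

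## Appendix: Regularity Conditions

Let $U$ be the support of $u$. Let $f_\theta$ be the density of $u_\theta$, with $f=f_0$, and put $m_\theta(v)=E(y\mid u_\theta=v)$.

**(A1)** *(Kernel)* $K$ is a product of $d$ copies of a symmetric, Lipschitz, compactly supported function. This function integrates to one, and its moments of orders $1,\dots,t-1$ vanish, where $t\ge2$.

**(A2)** *(Design)* The vector $x$ is bounded, $U$ is convex, and the densities $f_\theta$ are uniformly bounded. For all small $h$, all $\theta\in\Theta$ and all $v$ in the support of $u_\theta$, we have $EK_h(u_\theta-v)\ge c$.

**(A3)** *(Smoothness)* The functions $m$ and $f$ have Lipschitz derivatives of order $t-1$ on $U$. For some $C_0$, both $f_\theta(v)$ and the gradient of $m_\theta(v)$ in $(\theta,v)$ are Lipschitz on $\{(\theta,v):\operatorname{dist}(v,U^c)>C_0\|\theta\|\}$.

**(A4)** *(Bandwidth)* $h\asymp n^{-\kappa}$ with $(2t)^{-1}<\kappa<(2d)^{-1}$. If $\kappa\le1/4$, the derivatives of $m$ of orders $1,\dots,t-2$ vanish on the boundary of $U$.

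**(A5)** *(Errors)* $E(\|\varepsilon\|^2\mid x)\le C$.

**(A6)** *(Identification)* $E\|m(u)-m_\theta(u_\theta)\|^2\ge c\|\theta\|^2$ for $\theta\in\Theta$.

## Supplementary Material: Proofs

Throughout, let
$$\rho=\|\theta\|+h,\qquad\tau=\|\theta\|+n^{-1/2},\qquad\delta=\{\log n/(nh^d)\}^{1/2}.$$
By (A4), the quantities $h$, $\delta$ and $(\sqrt n\,h)^{-1}$ tend to zero at polynomial rates, and $n\delta^2=o(\sqrt n)$.

### S1. Three Lemmas

The first lemma is the martingale form of Nemirovski's inequality (Pinelis, 1994; Dümbgen et al., 2010). We include its standard proof.

**Lemma 1.** *If $\xi_1,\dots,\xi_n$ are square integrable martingale differences in $\mathcal H^N$, then*
$$E\max_{l\le N}\Big\|\sum_j\xi_{jl}\Big\|^2\le e^2(1+\log N)\sum_jE\max_{l\le N}\|\xi_{jl}\|^2 .$$

*Proof.* Put $\gamma=2+\log N$ and $\Phi(v)=(\sum_l\|v_l\|^\gamma)^{2/\gamma}$. Then $\max_l\|v_l\|^2\le\Phi(v)\le e^2\max_l\|v_l\|^2$. By concavity of $a\mapsto a^{2/\gamma}$ and Hölder's inequality, the second derivative of $\Phi$ in direction $w$ is at most $2(\gamma-1)\Phi(w)$. Hence
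$$\Phi(v+w)\le\Phi(v)+\Phi'(v)w+(\gamma-1)\Phi(w).$$
Take $v=\sum_{i<j}\xi_i$ and $w=\xi_j$. The middle term has mean zero, and summing over $j$ proves the claim. $\square$

The functions of $\theta$ whose suprema we need are Lipschitz with constants $O_P(n^C)$. For kernel averages this follows from (A1), and for their ratios from Lemma 2(a). A supremum may therefore be replaced by a maximum over polynomially many grid points, with error $o_P(n^{-10})$. We do so without further comment.

For coefficients that depend only on $\theta$ and the covariates, conditioning on the covariates and using (A5) gives
$$\sup_\theta\Big\|\sum_ja_j(\theta)\varepsilon_j\Big\|=O_P\Big\{\Big(\log n\sum_j\sup_\theta\|a_j\|^2\Big)^{1/2}\Big\}, \tag{S.1}$$
$$\sup_\theta\Big|\sum_{i\ne j}a_{ij}(\theta)\varepsilon_i^{\mathrm T}\varepsilon_j\Big|=O_P\Big\{\log n\Big(\sum_{i\ne j}\sup_\theta a_{ij}^2\Big)^{1/2}\Big\}. \tag{S.2}$$
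For (S.2), apply Lemma 1 to $\xi_j=\varepsilon_j^{\mathrm T}\sum_{i<j}(a_{ij}+a_{ji})\varepsilon_i$, and then to each inner sum.

The second lemma involves only the covariates. Define
$$F_{\theta,i}=\frac1{n-1}\sum_jK_{ij}(\theta),\qquad N_{\theta,i}=\frac1{n-1}\sum_jK_{ij}(\theta)\{m(u_i)-m(u_j)\},$$
and let $\bar F_\theta(x_i)$ and $\bar N_\theta(x_i)$ be their means given $x_i$. Put
$$\mu_\theta=N_\theta/F_\theta,\qquad\bar\mu_\theta=\bar N_\theta/\bar F_\theta,\qquad\nu_\theta=\mu_\theta-\mu_0,\qquad\bar\nu_\theta=\bar\mu_\theta-\bar\mu_0.$$
Then $r_\theta=\mu_\theta+(I-S_\theta)\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$.

**Lemma 2.** *Assume $H_0$ and (A1)–(A4). With probability tending to one, the following bounds hold uniformly in $i$ and $\theta$.*

*(a) $F_{\theta,i}\ge c$. The entries of $S_\theta$ are $O\{(nh^d)^{-1}\}$, and its absolute row and column sums are $O(1)$. The same bounds, multiplied by $\|\theta\|/h$, hold for $S_\theta-S_0$.*

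*(b) $\bar\mu_\theta=O(\rho)$ and $\bar\nu_\theta=O(\tau)$. Moreover,*
$$\mu_{\theta,i}=\bar\mu_\theta(x_i)+O(\rho\delta),\qquad\nu_{\theta,i}=\bar\nu_\theta(x_i)+O(\tau\delta).$$

*(c) $E\|\bar\mu_0\|=o(n^{-1/2})$. There is a constant $C_1$ such that, whenever $\operatorname{dist}(u,U^c)>C_1\rho$,*
$$\bar\mu_0(x)=O(h^t),\qquad\bar\nu_\theta(x)=-D\theta+O(\|\theta\|\rho).$$

*Proof.* Consider an average of $n-1$ independent terms, each bounded by $Cah^{-d}$ and nonzero with probability $O(h^d)$. Its mean is $O(a)$. By Bernstein's inequality it lies within $O(a\delta)$ of its mean, outside an event whose probability is below any prescribed power of $1/n$.

A nonzero $K_{ij}(\theta)$ forces $\|m(u_i)-m(u_j)\|\le C\rho$. Also,
$$|K_{ij}(\theta)-K_{ij}(0)|\le Ch^{-d}\min(1,\|\theta\|/h)\le Ch^{-d}\tau/\rho.$$
Conditioning on $x_i$ and taking a union bound, we may therefore apply the Bernstein bound to
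$$F_\theta,\quad N_\theta,\quad F_\theta-F_0,\quad N_\theta-N_0\qquad\text{with}\qquad a=1,\quad\rho,\quad\tau/\rho,\quad\tau. \tag{S.3}$$
Applied to the indicator of a slightly enlarged window, it also shows that each row of the symmetric matrix $(K_{ij}(\theta))$ has $O(nh^d)$ nonzero entries. With (A1) and (A2), this gives (a). Part (b) follows from (S.3), the identity
$$\nu_\theta=\{N_\theta-N_0-\mu_0(F_\theta-F_0)\}/F_\theta,$$
and the same identity with bars.

For (c), write
$$\bar\mu_\theta(x)=\int\{m(u)-m_\theta(u_\theta+hw)\}\pi_\theta(w)\,dw,\qquad\pi_\theta(w)=\frac{K(w)f_\theta(u_\theta+hw)}{\bar F_\theta(x)}.$$
At $\theta=0$, Taylor's formula gives $O(h^t)$ outside a boundary layer of width $O(h)$. This layer has probability $O(h)$ because $U$ is convex. On it, $\bar\mu_0=O(h)$ always, and $\bar\mu_0=O(h^{t-1})$ if $\kappa\le1/4$. Thus $E\|\bar\mu_0\|$ is $O(h^2)$ if $\kappa>1/4$ and $O(h^t)$ otherwise. In both cases it is $o(n^{-1/2})$.

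Let $D^*$ be the derivative of $\theta\mapsto m_\theta(u_\theta)$ at $0$. For $\operatorname{dist}(u,U^c)>C_1\rho$, (A3) gives
$$m_\theta(u_\theta+hw)=m(u+hw)+D^*\theta+O(\|\theta\|\rho),\qquad\pi_\theta-\pi_0=O(\|\theta\|).$$
Since $\int\pi_\theta=1$ and $m(u)-m(u+hw)=O(h)$, we obtain $\bar\nu_\theta=-D^*\theta+O(\|\theta\|\rho)$.

It remains to identify $D^*$, using a familiar orthogonality (see Klein and Spady, 1993). Let $\chi$ be continuous with compact support in the interior of $U$. Then $E[\{m(u)-m_\theta(u_\theta)\}\chi(u_\theta)]=0$ for every $\theta$. Dividing by $\|\theta\|$ and letting $\theta\to0$ along rays gives $E(D^*\mid u)=0$. By the chain rule, $D^*-m'(u)Z$ is a function of $u$. Hence $D^*=D$. $\square$

**Lemma 3.** *Assume $H_0$ and (A1)–(A5).*

*(a) For polynomially many nonrandom, uniformly bounded $\mathcal H$-valued functions $g_l$, which may depend on $n$,*
$$\max_l\Big\|\sum_i\mu_{0,i}\,g_l(x_i)\Big\|+\delta\sum_i\|\mu_{0,i}\|=o_P(\sqrt n).$$

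*(b) For a fixed bounded $g$, with $\bar g(u)=E(g\mid u)$,*
$$\sum_i\{(I-S_0)\boldsymbol\varepsilon\}_i\,g(x_i)=\sum_i\varepsilon_i\{g(x_i)-\bar g(u_i)\}+o_P(\sqrt n).$$

*Proof.* (a) By Lemma 2, $\delta\sum_i\|\mu_{0,i}\|=o_P(\sqrt n)+O_P(nh\delta^2)=o_P(\sqrt n)$. Since $F_{0,i}-\bar F_0(x_i)=O(\delta)$, it suffices to bound
$$V_l=\sum_iN_{0,i}\,g_l(x_i)/\bar F_0(x_i).$$
Its mean has norm at most $CnE\|\bar\mu_0\|=o(\sqrt n)$. In this double sum, the terms involving $x_j$ have total norm at most $Ch\,n^{-1}\sum_i|K_{ij}(0)|$ for all $l$. This bound has second moment $O(h^2)$. The Doob martingale differences of $(V_l)_l$ therefore satisfy $E\max_l\|\xi_{jl}\|^2=O(h^2)$. Lemma 1 gives
$$\max_l\|V_l-EV_l\|=O_P(h\sqrt{n\log n})=o_P(\sqrt n).$$

(b) The remainder is $\sum_j\varepsilon_j\{\bar g(u_j)-b_j\}$, where
$$b_j=(n-1)^{-1}\sum_iK_{ij}(0)g(x_i)/F_{0,i}.$$
For $u_j$ in the interior of $U$, the denominators of the nonzero terms equal $f(u_j)+o_P(1)$ uniformly. Without these denominators, the average has conditional variance $O\{(nh^d)^{-1}\}$ given $x_j$. Its conditional mean is $\{K_h*(f\bar g)\}(u_j)$, and $K_h*(f\bar g)\to f\bar g$ in $L^2$. Thus $b_j-\bar g(u_j)=o_P(1)$ for each $j$.

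The $b_j$ are bounded on the event of Lemma 2. Exchangeability and bounded convergence give $\sum_j\|b_j-\bar g(u_j)\|^2=o_P(n)$. Given the covariates, the remainder therefore has second moment $o_P(n)$. $\square$

### S2. Proof of Theorem 1

Decompose the residuals as
$$r_\theta=\mu_0+(I-S_0)\boldsymbol\varepsilon+\nu_\theta-(S_\theta-S_0)\boldsymbol\varepsilon .$$
Lemma 3 handles the first two terms. For the third, Lemma 2 gives
$$\sum_i\|\nu_{\theta,i}+D_i\theta\|\le Cn\tau(\delta+\rho)+C\tau\,\#\{i:\operatorname{dist}(u_i,U^c)\le C_1\rho\}.$$
At $\theta=\tilde\theta$ we have $\rho=o_P(1)$, so this is $o_P(n\tau)$. Moreover, $n^{-1}\sum_ig(x_i)D_i\to E(gD)$ in probability.

In the weighted sum of the fourth term, each $\varepsilon_j$ has coefficient $O(\tau/h)$. Dividing by $\tau$ and applying (S.1) bounds this sum uniformly by $O_P(\tau h^{-1}\sqrt{n\log n})=o_P(n\tau)$. This proves (3.1).

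Now let $\tilde\theta$ be asymptotically linear. Since $ED=0$, (3.1) gives
$$R_{\tilde\theta}(1)=o_P(1),\qquad R_{\tilde\theta}(\|\cdot\|)=O_P(1),\qquad R_{\tilde\theta}(\phi)=n^{-1/2}\sum_i\psi_i+o_P(1).$$
Centered i.i.d. elements of a separable Hilbert space with finite second moment satisfy the central limit theorem (Ledoux and Talagrand, 1991, Chapter 10). Hence $R_{\tilde\theta}(\phi)\xrightarrow{D}\zeta$, and (2.1) completes the proof. $\square$

### S3. Proof of Theorem 2

With $A_\theta=S_\theta^{\mathrm T}S_\theta-S_\theta-S_\theta^{\mathrm T}$, the criterion is
$$Q(\theta)=\|\boldsymbol\varepsilon\|^2+\|\mu_\theta\|^2+2\langle(I-S_\theta)^{\mathrm T}\mu_\theta,\boldsymbol\varepsilon\rangle+\langle\boldsymbol\varepsilon,A_\theta\boldsymbol\varepsilon\rangle. \tag{S.4}$$
By Lemma 2(a), the entries of $A_\theta$ are $O\{(nh^d)^{-1}\}$, and those of $A_\theta-A_0$ are $O\{\tau/(nh^{d+1})\}$.

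**Step 1: Localization.** This step holds for every $\kappa$ in (A4). By (S.1), the linear term in (S.4) is uniformly $O_P(\rho\sqrt{n\log n})=o_P(n\rho^2)$. By (S.2) and a direct bound on the diagonal, the quadratic term is $O_P(h^{-d}\log n)=O_P(n\delta^2)$. Lemma 2(b), and Lemma 1 applied to the centered variables $\|\bar\mu_\theta(x_i)\|^2/\rho^2$, now give
$$n^{-1}\{Q(\theta)-\|\boldsymbol\varepsilon\|^2\}=E\|\bar\mu_\theta\|^2+o_P(\rho^2)+O_P(\delta^2)$$
uniformly on $\Theta$.

Since $\bar\mu_\theta$ equals $m(u)$ minus a function of $u_\theta$, (A6) implies $E\|\bar\mu_\theta\|^2\ge c\|\theta\|^2$. On the other hand, $E\|\bar\mu_0\|^2\le ChE\|\bar\mu_0\|=o(h^2)$. Thus $Q(\hat\theta)\le Q(0)$ yields
$$\|\hat\theta\|=o_P(h)+O_P(\delta). \tag{S.5}$$
For $\|\theta\|=h$, Lemma 2 gives $E\|\bar\mu_\theta+D\theta\|^2=o(h^2)$. The same lower bound therefore shows that $J$ is positive definite.

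**Step 2: A quadratic expansion.** We show that if $\kappa<2/5$, then uniformly on $\|\theta\|\le h$,
$$Q(\theta)-Q(0)=n\theta^{\mathrm T}J\theta-2\theta^{\mathrm T}\sum_iD_i^{\mathrm T}\varepsilon_i+W(\theta)+o_P(n\tau^2), \tag{S.6}$$
where $W(\theta)=\sum_{i\ne j}(A_\theta-A_0)_{ij}\varepsilon_i^{\mathrm T}\varepsilon_j$.

On this ball, $K_{ij}(\theta)$ vanishes unless $\|u_i-u_j\|\le Ch$; call such $i$ and $j$ neighbors. Let $B=\{j:\operatorname{dist}(u_j,U^c)\le C_2h\}$. Choose $C_2$ so large that Lemma 2(c) applies to every $j\notin B$ and to all its neighbors. Then $\#B=O_P(nh)$.

Write $\mathbf D\theta=(D_i\theta)_{i\le n}$ and $e_\theta=\nu_\theta+\mathbf D\theta$. By (S.4),
$$Q(\theta)-Q(0)=\|\nu_\theta\|^2+2\langle\nu_\theta,\mu_0\rangle-2\langle\mathbf D\theta,(I-S_0)\boldsymbol\varepsilon\rangle+2\langle a_\theta,\boldsymbol\varepsilon\rangle+\langle\boldsymbol\varepsilon,(A_\theta-A_0)\boldsymbol\varepsilon\rangle,$$
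where $a_\theta=(I-S_0)^{\mathrm T}e_\theta-(S_\theta-S_0)^{\mathrm T}\mu_\theta$. Lemma 2 gives $e_{\theta,i}=O(\tau)$ and $\mu_{\theta,i}=O(h)$ for all $i$. Outside $B$, and at neighbors of points outside $B$, these bounds improve to
$$e_{\theta,i}=O\{\tau(h+\delta)\},\qquad\mu_{\theta,i}=O(h^2+h\delta+\tau).$$
We treat the five terms in turn, using $\sqrt n\,\tau\le n\tau^2$.

*First term.* Since $\|e_\theta\|^2=o_P(n\tau^2)$, we have $\|\nu_\theta\|^2=n\theta^{\mathrm T}J\theta+o_P(n\tau^2)$.

*Second term.* Apply Lemma 2(b), and Lemma 3(a) with the coordinates of $\bar\nu_\theta/\tau$ as weights. This gives $\langle\nu_\theta,\mu_0\rangle=o_P(\sqrt n\,\tau)$.

*Third term.* By Lemma 3(b) and $E(D\mid u)=0$, it equals $-2\theta^{\mathrm T}\sum_iD_i^{\mathrm T}\varepsilon_i+o_P(\sqrt n\,\tau)$.

*Fourth term.* The bounds above and Lemma 2(a) give
$$\|a_{\theta,j}\|\le C\tau\big(h+\delta+\tau/h+1_{j\in B}\big)\le C\sqrt n\,\tau^2\big\{h+\delta+(\sqrt n\,h)^{-1}+1_{j\in B}\big\}.$$
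The mean square over $j$ of the expression in braces tends to zero at a polynomial rate. Hence (S.1) gives $\langle a_\theta,\boldsymbol\varepsilon\rangle=o_P(n\tau^2)$.

*Fifth term.* Its off-diagonal part is $W(\theta)$. For the diagonal, put $\lambda=1+\delta/h$ and $\Delta_{ij}=K_{ij}(\theta)^2-K_{ij}(0)^2$. For $j\notin B$ and a neighbor $i$, (S.3) and (A3) give
$$F_{\theta,i}-F_{0,i}=O(\lambda\tau),\qquad F_{0,i}-F_{0,j}=O(\lambda h),\qquad\frac{h^d}{n-1}\sum_l\Delta_{lj}=O(\lambda\tau).$$
The last bound is the first one with the kernel $K^2$ in place of $K$. Each of the three sums in
$$(A_\theta-A_0)_{jj}=\frac1{(n-1)^2}\sum_i\Big\{K_{ij}(\theta)^2(F_{\theta,i}^{-2}-F_{0,i}^{-2})+\Delta_{ij}(F_{0,i}^{-2}-F_{0,j}^{-2})+\Delta_{ij}F_{0,j}^{-2}\Big\}$$
therefore contributes $O\{\lambda\tau/(nh^d)\}$. For $j\in B$, use the general bound $O\{\tau/(nh^{d+1})\}$ and $\sum_{j\in B}\|\varepsilon_j\|^2=O_P(nh)$. The whole diagonal part is thus $O_P(\lambda\tau h^{-d})$.

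For $d\ge2$, (A4) gives $\lambda=O(1)$ and $h^{-d}=o(\sqrt n)$. For $d=1$, we have $\lambda h^{-1}=h^{-1}+\delta h^{-2}=o(\sqrt n)$ because $\kappa<2/5$. This proves (S.6).

**Step 3: Conclusion.** The hypotheses imply $\kappa<1/(d+2)$, since $2d\ge d+2$ when $d\ge2$. Hence $\delta=o(h)$, and (S.5) places $\hat\theta$ in the ball $\|\theta\|\le h$ with probability tending to one.

On this ball, only the $O_P(n^2h^d)$ pairs with $\|u_i-u_j\|\le Ch$ contribute to $W$. By (S.2), uniformly,
$$W(\theta)=O_P(\tau h^{-1-d/2}\log n)=o_P(\sqrt n\,\tau).$$
Let $\theta^*=J^{-1}n^{-1}\sum_iD_i^{\mathrm T}\varepsilon_i=O_P(n^{-1/2})$. From $Q(\hat\theta)\le Q(\theta^*)$ and (S.6),
$$n(\hat\theta-\theta^*)^{\mathrm T}J(\hat\theta-\theta^*)\le o_P\big(1+n\|\hat\theta-\theta^*\|^2\big).$$
Therefore $\sqrt n(\hat\theta-\theta^*)=o_P(1)$, and Theorem 1 applies. $\square$

### S4. Proof of Theorem 3

We have $|\bar F_\theta-\bar F_0|\le C\|\theta\|/h$. For a small constant $\eta$, the lower bound in (A2) therefore holds on $\|\theta\|\le\eta h$. Lemmas 2 and 3, Theorem 1, and Steps 2 and 3 apply with this ball in place of $\Theta$. The two conclusions needed from Step 1, namely $\hat\theta=o_P(h)$ and nonsingularity of $J$, now hold by assumption. $\square$

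### S5. Verification of the Examples

**Example 1.** By Archimedes' theorem, $u_\theta$ is uniform on $[-\sqrt{1+\theta^2},\sqrt{1+\theta^2}]$. By rotational symmetry, $m_\theta(v)=v/(1+\theta^2)$. Thus $D=z$, the expectation in (A6) is $\theta^2/\{3(1+\theta^2)\}$, and all the stated conditions hold.

Let a dot denote the derivative in $\theta$ at $0$. The second derivatives of the entries of $A_\theta$ are $O\{(nh^3)^{-1}\}$. For fixed $M$ and $|\theta|\le2Mn^{-1/2}$, (S.2) gives
$$W(\theta)-\theta\dot W=O_P(n^{-1}h^{-5/2}\log n)=o_P(1).$$
By (S.6), uniformly on this interval,
$$Q(\theta)-Q(0)=\theta\dot W+O_P(1). \tag{S.7}$$

Put $w_{ij}=(u_j-u_i)/h$. Since $f=1/2$ and $E(z\mid u)=0$, the Bernstein bound gives $F_{0,i}=1/2+o_P(1)$ and $h\dot F_i=o_P(1)$ away from the boundary. Uniformly there,
$$(S_0)_{ij}=\frac{2\{K(w_{ij})+o_P(1)\}}{nh},\qquad\dot S_{ij}=\frac{2\{K'(w_{ij})(z_j-z_i)+o_P(1)\}}{nh^2}\qquad(i\ne j).$$
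Apply the Bernstein bound, given $x_i$ and $x_j$, to the leading terms of $\dot S^{\mathrm T}S_0+S_0^{\mathrm T}\dot S$. Uniformly for $|u_i|\le1/2$ and $j\ne i$, this yields
$$\dot A_{ij}=\frac{2\{L(w_{ij})(z_j-z_i)+o_P(1)\}}{nh^2},\qquad L=(K*K-2K)'.$$
The function $K*K-2K$ has compact support and integral $-1$, so $L\ne0$. Also, $\operatorname{var}(z\mid u)=(1-u^2)/2$. Summing over pairs with $|w_{ij}|\le C$ gives $\sum_{i\ne j}\dot A_{ij}^2\ge ch^{-3}$ with probability tending to one.

A polynomial $V$ of degree two in independent random signs satisfies $EV^4\le81(EV^2)^2$ (Bonami, 1970). The Paley–Zygmund inequality then gives $P(V^2\ge EV^2/2)\ge1/324$. Applying this conditionally to $\dot W$, we find $\liminf P(|\dot W|\ge ch^{-3/2})\ge1/324$.

Since $h^{-3/2}/\sqrt n\to\infty$, (S.7) shows that on this event one of the points $\pm2Mn^{-1/2}$ has a smaller criterion than every $|\theta|\le Mn^{-1/2}$, up to an event of vanishing probability. As $M$ is arbitrary, $\sqrt n\,\hat\theta$ is not tight.

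Nevertheless, $\hat\theta=o_P(1)$ by (S.5), so (3.1) applies. We have $E(\phi z)\ne0$, because $s\mapsto E(ze^{\mathrm is^{\mathrm T}x})$ has nonzero gradient at $0$. Since $Ez=0$, (2.1) and (3.1) give $nT_n(\hat\theta)\ge cn\hat\theta^2-O_P(1)$. Hence $nT_n(\hat\theta)$ is not tight.

**Example 2.** Let $k$ be the univariate kernel. For $0\le a\le1$, put
$$M_0(a)=\int_{-a}^1k(v)\,dv,\qquad M_1(a)=\int_{-a}^1vk(v)\,dv=\tfrac5{64}(1-a^2)^2(1-7a^2).$$
The function $M_1$ has integral zero and changes sign at $a_0=7^{-1/2}$. The function $M_0$ increases from $1/2$ on $[0,\sqrt{3/7}]$ and then decreases to $1$, while $M_0(a_0)<1$. Therefore
$$c_k=\int_0^1\frac{M_1}{M_0}=\int_0^1M_1\Big\{\frac1{M_0}-\frac1{M_0(a_0)}\Big\}>0.$$

The first coordinate of $\bar\mu_0$ equals $-hM_1(a)/M_0(a)$ at distance $ah$ from the left edge of the square. It has the opposite sign at the right edge and vanishes between these layers. For continuous $g$, the proof of Lemma 3 shows that the first coordinate of $R_0(g)/(\sqrt n\,h^2)$ converges in probability to
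$$c_k\int_0^1\{g(1,v)-g(0,v)\}\,dv .$$
The second coordinate behaves symmetrically. The limit is zero for $g=1$. It is nonzero for $g=\phi$, since the uniform laws on opposite edges have different characteristic functions. By (2.1), $T_n/h^4$ tends in probability to a positive constant, and $nh^4\to\infty$.

**Example 3.** At $\theta=n^{-1/2}$, the density of $u_\theta$ is of order $n^{-27/32}$ within distance $O(h)$ of the interval $[1+n^{-1/8},1+2n^{-1/8}]$. The number of observations in this interval is binomial with mean of order $n^{1/32}$, so it is positive with probability tending to one. Given the first such observation, the expected number of others in its kernel window is $O(n^{5/32}h)\to0$. Its denominator is therefore zero with probability tending to one.
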